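\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Wel}{\mathsf{Wel}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eff}{\mathsf{eff}}
\newcommand{\dist}{\mathsf{dist}}

\title{\bf Exactly Truthful Mechanisms from Samples\\ for Independent Agents\\ with General Bounded Type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the revenue of the optimal efficient mechanism can be approached from samples, whatever the shape of the agents' type spaces, without relaxing dominant-strategy incentive compatibility. There are $n$ independent agents with linear values and types in $[0,1]^d$. The feasible allocations form a convex downward-closed set, as in combinatorial auctions with lotteries. From $\exp\exp O(n^4d^5/\varepsilon^2)$ samples we construct a randomized mechanism that, in expectation over its own coins, is exactly truthful and individually rational at every profile. With probability at least $1-\varepsilon$, it loses at most $\varepsilon$ in expected welfare and in expected revenue against the revenue-optimal efficient mechanism for the true type spaces. The same method learns the optimal dominant-strategy revenue when efficiency is not required. To our knowledge these are the first finite distribution-free sample bounds for these benchmarks with exact dominant strategies and several multidimensional agents. They follow from a transformation of approximately truthful mechanisms into exactly truthful ones whose loss does not depend on the type spaces. We also show that exactness is costly. With $d$ excludable outcomes, the efficient benchmark requires $2^{\Omega(d)}$ samples for two agents and a small constant accuracy, whereas $nd/\varepsilon$ samples suffice if truthfulness may fail with probability $\varepsilon$.
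\end{abstract}

\section{Introduction}

A designer who must allocate efficiently can raise more revenue by knowing which types the agents might have. Prasad, Balcan, and Sandholm~\cite{PBS} determined how much more. For an arbitrary type space and finitely many outcomes, the optimal payments are given by shortest paths in a graph on the outcomes. When the type space is disconnected, they can exceed those of every individually rational Groves mechanism. These authors propose, as future work, to learn the type spaces from data and then apply their mechanism.

The obstacle to this plan is incentive compatibility. A Groves mechanism is truthful for all types, including those the designer has ruled out. The shortest-path mechanism earns its additional revenue by ignoring the incentives of such types. A type space estimated from data will miss some real types, and they may want to lie. Enlarging the estimate can create new short paths and destroy the revenue. Letting each agent choose freely from her menu restores truthfulness, but two agents may then make incompatible choices.

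The same obstacle appears throughout data-driven mechanism design. With one agent, a small discount repairs an approximately truthful mechanism. With several agents, there are general repairs that give exact \emph{Bayesian} incentive compatibility. For \emph{dominant} strategies and multidimensional types, the general results on learning near-optimal revenue give only approximate truthfulness~\cite{GW,BCD}. We are not aware of any earlier result showing that some finite number of samples, independent of the distribution, suffices for exact truthfulness, even with two additive bidders and two items.

We prove that a finite number suffices. The learner runs the optimal mechanism on the sampled types and then repairs its incentives at many scales at once. The repair at each scale is chosen so that it does not reinforce the errors made at coarser scales.

\subsection{Our Contributions}

Throughout, agents are independent, types lie in $[0,1]^d$, and the feasible set is convex and downward closed. Mechanisms may randomize, and agents are risk neutral. Nothing else is assumed about the type spaces or the distributions. Section~\ref{sec:model} gives the model, and Section~\ref{sec:example} shows how unseen types break the optimal prices.

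In Section~\ref{sec:main} we prove the main results. Theorem~\ref{thm:transform} converts any individually rational mechanism in which lying gains at most $\delta$ into one that is exactly truthful on the entire cube. It loses at most $\varepsilon$ in expected welfare and revenue, even if the distributions are perturbed by $\delta$. Here $\delta>0$ depends only on $n$, $d$, and $\varepsilon$. It follows that the optimal dominant-strategy revenue is a uniformly continuous function of the agents' distributions (Corollary~\ref{cor:cont}). Theorem~\ref{thm:learn} applies the transformation to samples. It learns an exactly truthful mechanism that is within $\varepsilon$ of the optimal efficient mechanism in both welfare and revenue, or one that is within $\varepsilon$ of the unconstrained optimal revenue.

In Section~\ref{sec:cost} we separate exact from approximate truthfulness for the efficient benchmark with $d$ excludable outcomes. For two agents and a small constant accuracy, exact truthfulness requires $2^{\Omega(d)}$ samples (Theorem~\ref{thm:lower}). If truthfulness may fail with small constant probability, $O(d)$ samples suffice (Theorem~\ref{thm:linear}).

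Our upper bound for exact truthfulness is doubly exponential. It establishes learnability but does not give a practical algorithm, and it does not match our lower bound.

\subsection{Related Work}

\paragraph{Optimal Efficient Mechanisms} On connected type spaces with finitely many outcomes, the weakest-type mechanism is optimal~\cite{KP,BPS23}. Our efficient benchmark is the generalization in~\cite{PBS}. Related descriptions of extremal transfers are due to Kos and Messner~\cite{KM} and Kinoshita, Osogami, and Miyaguchi~\cite{KOM}. The latter also list unknown type spaces as an open direction. Balcan, Prasad, and Sandholm~\cite{BPS25} learn payments within the Groves family, where truthfulness is automatic.

\paragraph{Learning Mechanisms from Samples} One line of work learns the best member of a structured class of truthful mechanisms, or a constant-factor approximation to optimal revenue~\cite{BBHM,MR,CD,BSV}. Dughmi, Han, and Nisan~\cite{DHN} show that unconstrained revenue maximization can need exponentially many samples even for one buyer. Our lower bound has a different cause, since it disappears when truthfulness is slightly relaxed.

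Closest to our upper bound are Gonczarowski and Weinberg~\cite{GW} and Brustle, Cai, and Daskalakis~\cite{BCD}. The former learn near-optimal auctions from polynomially many samples when item values are independent. The latter make mechanisms robust to perturbations of the types by rounding and resampling. For several multidimensional agents, the dominant-strategy guarantees in both results are approximate. Among neural approaches, RegretNet~\cite{DFNPR} is approximately truthful. GemNet~\cite{WJP} is exactly truthful, but has no general guarantee of near-optimal revenue.

\paragraph{Repairing Incentives} The single-agent discount argument appears in~\cite{BBHM,MP}. Bayesian repairs~\cite{DW,COVZ} build on the surrogate constructions of~\cite{HL,HKM,BH}. We borrow the idea of replacing a report by a surrogate with the correct distribution. We also use the treatment of reports outside the support from Dobzinski, Fu, and Kleinberg~\cite{DFK}, entropy smoothing~\cite{HK}, and the addition of a strictly truthful component~\cite{NST}. Our error estimate is the one in Blackwell's approachability theorem~\cite{Bla}. The new step is to apply it across spatial scales, separately at every type, while keeping the agent's utility convex.

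\section{Problem Formulation and Mechanism Design Background}\label{sec:model}

Agent $i\in\{1,\dots,n\}$ has a type $v_i\in V=[0,1]^d$. If she receives $x_i\in[0,1]^d$ and pays $p_i$, her utility is $v_i\cdot x_i-p_i$. The feasible set $X\subseteq[0,1]^{nd}$ is compact and convex and contains the $nd$ coordinate vectors. It is also downward closed: $0\le x'\le x\in X$ implies $x'\in X$. We write $w(\bv)=\max_{x\in X}\sum_iv_i\cdot x_i$ for the maximum welfare and $|\cdot|$ for the Euclidean norm.

Coordinates of $x_i$ are probabilities. They can index items, for additive or unit-demand bidders, or bundles, in a general combinatorial auction. The model with \emph{excludable outcomes} has a set $\Gamma$ of $d$ outcomes and
\[
X=\Big\{x\ge0:\ \sum_{\alpha\in\Gamma}\max_i x_i(\alpha)\le1\Big\}.
\]
Here the designer draws at most one outcome and may bar any agent from enjoying it.

\paragraph{Type Spaces and Incentives} A type space is a product $\bTheta=\Theta_1\times\dots\times\Theta_n$ of Borel subsets of $V$. A mechanism on $\bTheta$ is a universally measurable map $M=(x,p):\bTheta\to X\times\R_{\ge0}^n$. It is \emph{$\delta$-IC} if
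\[
v_i\cdot x_i(\bv)-p_i(\bv)\ \ge\ v_i\cdot x_i(v_i',\bv_{-i})-p_i(v_i',\bv_{-i})-\delta
\]
for all $i$, $\bv\in\bTheta$, and $v_i'\in\Theta_i$. It is \emph{incentive compatible (IC)}, or exactly truthful, if it is $0$-IC. It is \emph{individually rational (IR)} if the left side is always nonnegative. Payments of an IR mechanism lie in $[0,d]$.

\paragraph{Distributions and Benchmarks} Types are drawn from a product distribution $D=D_1\times\dots\times D_n$ on $V^n$. The coordinates of one agent's type may be arbitrarily correlated. Put
\[
\Rev(M,D)=\E\sum_ip_i(\bv),\qquad \Wel(M,D)=\E\sum_iv_i\cdot x_i(\bv),\qquad W(D)=\E\,w(\bv).
\]
Let $\OPT(D)$ be the supremum of $\Rev(M,D)$ over IC and IR mechanisms on type spaces with $D(\bTheta)=1$. Let $\OPT^{\eff}(D)$ be the same supremum over \emph{efficient} mechanisms, which attain $w(\bv)$ at every $\bv\in\bTheta$. For product distributions, $\dist(D,D')$ denotes the maximum over $i$ of the Wasserstein distance $\inf\E\|v_i-v_i'\|_1$, where the infimum is over couplings of $D_i$ and $D_i'$.

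The benchmarks need only be truthful on the true type space. Our exactly truthful mechanisms will be IC and IR on all of $V^n$. Some welfare loss must then be allowed, since an efficient IC mechanism on $V^n$ is a Groves mechanism~\cite{Hol}, and IR caps its payments at the VCG payments.

\paragraph{The Optimal Efficient Mechanism} Consider excludable outcomes, and break ties by a fixed order on $\Gamma$ to define the efficient outcome $\alpha^{\eff}(\bv)$. Fix $i$ and $\bv_{-i}$, and let $c(\alpha)=\sum_{j\ne i}v_j(\alpha)$. For $Z\subseteq V$, build a multigraph on $\{s\}\cup\Gamma$. Each $t\in Z$, with $\alpha=\alpha^{\eff}(t,\bv_{-i})$, contributes
\begin{itemize}
\item an edge $s\to\alpha$ of length $w(t,\bv_{-i})$, and
\item for every $\beta\in\Gamma$, an edge $\beta\to\alpha$ of length $w(t,\bv_{-i})-t(\beta)-c(\beta)\ge0$.
\end{itemize}
Let $h_Z(\alpha)\in[0,\infty]$ be the infimum of the lengths of paths from $s$ to $\alpha$.

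\begin{theorem}[{Prasad, Balcan, and Sandholm~\cite[Section 4.1]{PBS}}]\label{thm:pbs}
Implement $\alpha=\alpha^{\eff}(\bv)$ without excluding anyone, and charge Agent $i$ the amount $h_{\Theta_i}(\alpha)-c(\alpha)$. This mechanism is IC and IR on $\bTheta$. No IC and IR mechanism on $\bTheta$ with this allocation rule charges any agent more at any profile.
\end{theorem}

When $D(\bTheta)=1$, the expected revenue of this mechanism is at most $\OPT^{\eff}(D)$, so a guarantee against $\OPT^{\eff}(D)$ applies to it as well.

\section{Example Illustrating the Effect of Unseen Types}\label{sec:example}

There are two agents and $d=m+3$ excludable outcomes: $m$ \emph{slots} $1,\dots,m$ and three further outcomes $A,B,C$. Each agent has \emph{ordinary} types $O_S$, indexed by sets $S$ of slots, and two \emph{special} types. Values and prices in this example are in units of $1/8$.
\[
\begin{array}{l|ccccc}
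\text{type}&\text{slot in }S&\text{other slot}&A&B&C\\\hline
O_S\text{ (either agent)}&8&0&7&7&0\\
L_1&0&0&0&2&7\\
H_1&0&0&7&0&7\\
L_2&0&0&2&0&7\\
H_2&0&0&0&7&7
\end{array}
\]
Let $\Theta_i$ consist of $L_i$, $H_i$, and some ordinary types. Suppose $S\cap T\ne\emptyset$ whenever $O_S\in\Theta_1$ and $O_T\in\Theta_2$. The efficient outcome is a common slot at $(O_S,O_T)$. It is $B$ at $(L_1,O_T)$ and $(O_S,H_2)$, it is $A$ at $(H_1,O_T)$ and $(O_S,L_2)$, and it is $C$ when both types are special.

Against a special opponent, charge $7$. Only $A,B,C$ can then be reached, and every truthful type receives value $7$, the most these outcomes can give her. Against an ordinary opponent, charge Agent 1 the prices $3,7,2$ for a slot, $A$, and $B$, respectively. Charge Agent 2 the prices $3,2,7$. Ordinary types then get utility $5$, special types get $0$, and no lie does better. These prices are IC and IR on $\bTheta$. They collect the entire welfare, except that they leave a total of $10$ when both agents are ordinary.

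Now suppose that unseen types $O_S$ and $O_T$ with $S\cap T=\emptyset$ arrive, and each may choose at these prices. Agent 1 is offered only slots in $T$, so she strictly prefers $B$. Agent 2 strictly prefers $A$. Both choices cannot be honored, and small changes to the prices do not help. Section~\ref{sec:lower} turns this conflict into a lower bound against all exactly truthful mechanisms.

\section{Learning with Exact Dominant Strategies}\label{sec:main}

An approximately truthful allocation rule need not be uniformly close to an exactly truthful one. Near a point of indifference, restoring truthfulness can change an agent's allocation by a constant and make the joint allocation infeasible. We show that an \emph{average} of approximately truthful rules at widely separated scales is uniformly close to an exactly truthful rule (Section~\ref{sec:single}). We then produce such rules from any given mechanism (Section~\ref{sec:transform}) and apply the result to samples (Section~\ref{sec:learn}).

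\subsection{Repairing One Agent's Incentives Across Scales}\label{sec:single}

Fix an integer $J\ge1$ and set
\[
r=\frac1{100d^2J},\qquad r_k=r^{6^{k-1}}\quad(k\ge1),\qquad \eta=4\sqrt{d/J}.
\]
Thus $r_1=r$ and $r_{k+1}=r_k^6$. Let $G_k=\{0,r_k,2r_k,\dots,1\}^d$.

\paragraph{Smooth Rounding} Define $\psi(t)=1-10|t|^3+15|t|^4-6|t|^5$ for $|t|\le1$, and $\psi(t)=0$ otherwise. This function is nonnegative and $C^2$, its integer translates sum to $1$, and $|\psi'|\le2$ and $|\psi''|\le6$. For $a\in G_k$ let
\[
\varphi_{k,a}(v)=\prod_{\ell=1}^d\psi\Big(\frac{v(\ell)-a(\ell)}{r_k}\Big).
\]
For each $v\in V$ these numbers form a probability distribution on the grid points with $\|a-v\|_\infty\le r_k$. At most two translates are nonzero in each coordinate, so the product rule gives, for every direction $e$,
\begin{equation}\label{eq:phi}
\sum_a|\partial_e\varphi_{k,a}|\le\frac{4\|e\|_1}{r_k},\qquad
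\sum_a|\partial_e^2\varphi_{k,a}|\le\frac{16\|e\|_1^2}{r_k^2}.
\end{equation}

\paragraph{Admissible Menus} A \emph{level-$k$ menu} is a family $(x_a,p_a)_{a\in G_k}$ of entries in $[0,1]^d\times[0,d]$. It induces the single-agent rule
\[
x^k(v)=\sum_a\varphi_{k,a}(v)x_a,\qquad p^k(v)=\sum_a\varphi_{k,a}(v)p_a,\qquad U^k(v)=v\cdot x^k(v)-p^k(v).
\]
The menu is \emph{admissible} if
\begin{equation}\label{eq:adm}
U^k(v)\ \ge\ \max\Big\{0,\ \max_a\,(v\cdot x_a-p_a)\Big\}-3dr_k\qquad\text{for all }v\in V.
\end{equation}

\begin{lemma}\label{lem:repair}
Suppose an admissible level-$k$ menu is given for each $k=1,\dots,J$. Let $\bar x=\frac1J\sum_kx^k$ and $\bar p=\frac1J\sum_kp^k$. There is an IC and IR single-agent rule $(x',p'):V\to\R^d_{\ge0}\times\R_{\ge0}$ such that, for every $v\in V$,
\[
\|x'(v)-\bar x(v)\|_\infty\le\eta,\qquad |p'(v)-\bar p(v)|\le2d\eta.
\]
The rule is jointly continuous in $v$ and the menu entries.
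\end{lemma}

\begin{proof}
Append the entry $(0,0)$ to each menu. Put $\tau_k=r_k^2$ and define the convex function
\[
\Phi_k(y)=\tau_k\log\Big(1+\sum_{a\in G_k}\exp\frac{y\cdot x_a-p_a}{\tau_k}\Big),\qquad y\in\R^d.
\]
The \emph{Gibbs distribution at $y$} gives an entry $(x,p)$ probability proportional to $\exp((y\cdot x-p)/\tau_k)$. Its mean allocation is $\nabla\Phi_k(y)\in[0,1]^d$, and $\Phi_k(y)$ is its mean utility at $y$ plus $\tau_k$ times its entropy. There are at most $(2+1/r_k)^d\le e^{d/r_k}$ entries, so the entropy term is at most $dr_k$. Hence
\begin{equation}\label{eq:gibbs}
\max_{(x,p)}\,(y\cdot x-p)\ \le\ \Phi_k(y)\ \le\ \E_{\mathrm{Gibbs}}[y\cdot x-p]+dr_k.
\end{equation}

Starting from $E_0=0$, define $C^2$ functions on $V$ by
\begin{align*}
y_k(v)&=v-r_kE_{k-1}(v), & z_k(v)&=\nabla\Phi_k(y_k(v)),\\
f_k(v)&=\Phi_k(y_k(v)), & E_k(v)&=E_{k-1}(v)+z_k(v)-x^k(v).
\end{align*}
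Thus $z_k$ is the smoothed choice of a type shifted slightly against the accumulated error $E_{k-1}$.

\emph{Step 1: the accumulated error is small at every type.}
Fix $v$, and let $q$ be the mean price under the Gibbs distribution at $y_k=y_k(v)$. Since $(x^k,p^k)$ is a convex combination of entries, \eqref{eq:gibbs} gives
\[
y_k\cdot z_k-q\ \ge\ y_k\cdot x^k-p^k-dr_k.
\]
Since $(z_k,q)$ is also a convex combination of entries, \eqref{eq:adm} gives
\[
v\cdot x^k-p^k\ \ge\ v\cdot z_k-q-3dr_k.
\]
Adding these yields $(v-y_k)\cdot(z_k-x^k)\le4dr_k$, that is, $E_{k-1}\cdot(z_k-x^k)\le4d$. As $|z_k-x^k|^2\le d$, we obtain $|E_k|^2\le|E_{k-1}|^2+9d$. Therefore
\begin{equation}\label{eq:error}
|E_k(v)|\le3\sqrt{dk}\qquad\text{for all }v\in V.
\end{equation}

\emph{Step 2: the shift varies slowly.}
For a vector-valued function $g$, let $[g]$ be the supremum of $\max\{|\partial_eg(v)|,|\partial_e^2g(v)|\}$ over $v\in V$ and $|e|=1$. We claim that
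\begin{equation}\label{eq:slow}
r_k[E_{k-1}]\le r.
\end{equation}
This is clear for $k=1$. Assume it for $k$. Then $|\partial_ey_k|\le2$ and $|\partial_e^2y_k|\le1$. Let $\zeta=x-z_k$, where $x$ is drawn from the Gibbs distribution at $y_k$, so that $|\zeta|\le\sqrt d$. Differentiation gives
\begin{align*}
\partial_ez_k&=\tau_k^{-1}\,\E[\zeta\,(\zeta\cdot\partial_ey_k)],\\
\partial_e^2z_k&=\tau_k^{-2}\,\E[\zeta\,(\zeta\cdot\partial_ey_k)^2]+\tau_k^{-1}\,\E[\zeta\,(\zeta\cdot\partial_e^2y_k)].
\end{align*}
Thus $[z_k]\le5d^2r_k^{-4}$. By \eqref{eq:phi}, $[x^k]\le16d^2r_k^{-2}$. It follows that
\[
[E_k]\le r_k^{-1}+5d^2r_k^{-4}+16d^2r_k^{-2}\le22d^2r_k^{-4}\le r_k^{-5}.
\]
Hence $r_{k+1}[E_k]\le r_k\le r$, which proves the claim.

\emph{Step 3: a convex utility function.}
By the chain rule,
\[
\partial_ef_k=z_k\cdot e-r_k\,z_k\cdot\partial_eE_{k-1},\qquad
\partial_e^2f_k=(\partial_ey_k)^{\top}\nabla^2\Phi_k(y_k)\,\partial_ey_k-r_k\,z_k\cdot\partial_e^2E_{k-1}.
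\]
Convexity of $\Phi_k$ and \eqref{eq:slow} imply $|\nabla f_k-z_k|\le dr$, and $\partial_e^2f_k\ge-dr$ for $|e|=1$. Consequently
\[
u(v)=\frac1J\sum_{k=1}^J\big(f_k(v)-f_k(0)\big)+dr\Big(\frac{|v|^2}2+\sum_{\ell=1}^d v(\ell)\Big)
\]
is convex on $V$, and every coordinate of $\nabla u-\frac1J\sum_kz_k$ lies in $[0,3dr]$. In particular $\nabla u\ge0$.

Set $x'=\nabla u$ and $p'=v\cdot\nabla u-u$. A type $v$ that reports $t$ gets $u(t)+\nabla u(t)\cdot(v-t)\le u(v)$, so the rule is IC. Since $u(0)=0$, the case $v=0$ shows $p'\ge0$. Since also $\nabla u\ge0$, we have $u\ge0$, so the rule is IR. The formulas are continuous in $v$ and in the entries.

\emph{Step 4: closeness.}
We have $\frac1J\sum_kz_k-\bar x=E_J/J$. By \eqref{eq:error},
\[
\|x'-\bar x\|_\infty\le3\sqrt{d/J}+3dr\le\eta.
\]
Equations \eqref{eq:adm} and \eqref{eq:gibbs} give $0\le\Phi_k(v)-U^k(v)\le4dr$. Prices are nonnegative, so $0\le\Phi_k(0)\le dr$. Since $\Phi_k$ is $\sqrt d$-Lipschitz, \eqref{eq:error} gives $|f_k-\Phi_k|\le3dr\sqrt J$ on $V$. Thus
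\[
\Big|u-\frac1J\sum_kU^k\Big|\le10dr\sqrt J+\frac32d^2r\le\eta.
\]
Payment is value minus utility, so $|p'-\bar p|\le d\eta+\eta\le2d\eta$.
\end{proof}

\subsection{From Approximate to Exact Dominant Strategies}\label{sec:transform}

The next lemma supplies admissible menus for all agents simultaneously.

\begin{lemma}\label{lem:resample}
Let $\delta=r_{J+1}$, let $M=(x,p)$ be $\delta$-IC and IR on $\bTheta$, and let $D$ be a product distribution with $D(\bTheta)=1$. For each $k\le J$ there is a mechanism $M^k$ on $V^n$ with the following properties.
\begin{enumerate}
\item For every $i$ and $\bv_{-i}$, Agent $i$'s rule is induced by an admissible level-$k$ menu whose entries are continuous in $\bv_{-i}$.
\item For every product distribution $D'$ with $\dist(D,D')\le\delta$,
\[
\Rev(M^k,D')\ge\Rev(M,D)-4n^2dr,\qquad \Wel(M^k,D')\ge\Wel(M,D)-4n^2dr.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
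Independently for each agent $j$, turn her report $v_j$ into a \emph{signal} $a_j\in G_k$ with probability $\varphi_{k,a_j}(v_j)$. Call the signal $a$ \emph{live} for $j$ if $\int\varphi_{k,a}\,\mathrm dD_j>0$, and \emph{dead} otherwise. For a live signal, let $D_j^a$ be the posterior distribution, whose density with respect to $D_j$ is proportional to $\varphi_{k,a}$. Define an allocation $\xi(\ba)$ and payments $q(\ba)$ for each signal profile.
\begin{itemize}
\item If all signals are live, $(\xi,q)(\ba)$ is the expectation of $M(\bt)$ over independent surrogates $t_j\sim D_j^{a_j}$.
\item If only Agent $i$'s signal is dead, all other agents get $(0,0)$. Agent $i$ gets an entry that is best for the type $a_i$ among $(0,0)$ and the entries $(\xi_i,q_i)(b,\ba_{-i})$ with $b$ live.
\item If two or more signals are dead, everyone gets $(0,0)$.
\end{itemize}
Convexity and downward closure give $\xi(\ba)\in X$. Let $M^k(\bv)$ be the expectation of $(\xi,q)(\ba)$ over the signals.

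\emph{Incentives.} We claim that whenever $\|v_i-a_i\|_\infty\le r_k$,
\begin{equation}\label{eq:signal}
v_i\cdot\xi_i(\ba)-q_i(\ba)\ \ge\ \max\big\{0,\ v_i\cdot\xi_i(b,\ba_{-i})-q_i(b,\ba_{-i})\big\}-3dr_k
\end{equation}
for all $b\in G_k$. If $\ba_{-i}$ contains a dead signal, all of Agent $i$'s entries are $(0,0)$ and the claim holds. Otherwise it suffices to consider live $b$, because each dead signal receives a live signal's entry or $(0,0)$.

If $a_i$ is dead, its entry is optimal for the type $a_i$. Replacing $a_i$ by $v_i$ changes the utility difference between two entries by at most $dr_k$.

If $a_i$ is live, draw the surrogates $\bt$ and, independently, $t_i'\sim D_i^b$. Almost surely,
\[
t_i\cdot\big(x_i(\bt)-x_i(t_i',\bt_{-i})\big)-\big(p_i(\bt)-p_i(t_i',\bt_{-i})\big)\ge-\delta
\]
and $\|t_i-v_i\|_\infty\le2r_k$. Replacing the leading $t_i$ by $v_i$ costs at most $2dr_k$. Taking expectations proves the comparison with $b$, since $\delta\le dr_k$. The comparison with $0$ follows from IR in the same way. This proves \eqref{eq:signal}.

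Now fix $\bv_{-i}$, and let the menu entry indexed by $b$ be $\E_{\ba_{-i}}(\xi_i,q_i)(b,\ba_{-i})$. These entries are continuous in $\bv_{-i}$ and induce Agent $i$'s rule in $M^k$. Averaging \eqref{eq:signal} over $\ba$, for each fixed $b$, gives \eqref{eq:adm}.

\emph{Welfare and revenue.} If the types have law $D$, then all signals are live almost surely and the surrogates also have law $D$. Each surrogate is within $r_k$ of its signal in every coordinate. Thus
\[
\E\sum_iq_i(\ba)=\Rev(M,D),\qquad \E\sum_ia_i\cdot\xi_i(\ba)\ge\Wel(M,D)-ndr.
\]
Both integrands are functions of $\ba$ with values in $[0,nd]$. By \eqref{eq:phi}, replacing $D_j$ by $D_j'$ changes the law of $a_j$ by at most $2\delta/r_k\le2r$ in total variation. Each expectation therefore changes by at most $2n^2dr$. Finally, evaluating $\xi_i(\ba)$ at the true type instead of at $a_i$ changes welfare by at most $ndr$. The total loss is at most $4n^2dr$.
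\end{proof}

For $\varepsilon\in(0,1)$ define
\[
J(\varepsilon)=\big\lceil256\,n^4d^5/\varepsilon^2\big\rceil,\qquad
\delta(\varepsilon)=\big(100d^2J(\varepsilon)\big)^{-6^{J(\varepsilon)}}.
\]

\begin{theorem}\label{thm:transform}
Let $M$ be $\delta(\varepsilon)$-IC and IR on a type space $\bTheta\subseteq V^n$, and let $D$ be a product distribution with $D(\bTheta)=1$. There is a continuous mechanism $M'$ that is IC and IR on all of $V^n$ and satisfies
\[
\Rev(M',D')\ge\Rev(M,D)-\varepsilon,\qquad \Wel(M',D')\ge\Wel(M,D)-\varepsilon
\]
for every product distribution $D'$ on $V^n$ with $\dist(D,D')\le\delta(\varepsilon)$.
\end{theorem}

\begin{proof}
Take $J=J(\varepsilon)$, so that $r_{J+1}=\delta(\varepsilon)$. Let $(\bar x,\bar p)$ be the average of the mechanisms $M^1,\dots,M^J$ of Lemma~\ref{lem:resample}. Then $\bar x(\bv)\in X$ for all $\bv$. For every $i$ and $\bv_{-i}$, apply Lemma~\ref{lem:repair} to Agent $i$'s menus to obtain $(x_i',p_i')$. Define
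\[
M'=\frac{(x',p')}{1+nd\eta}.
\]
This map is continuous. Scaling by a positive constant preserves IC, IR, and nonnegativity of payments.

For feasibility, let $\mathbf 1$ be the all-ones vector. The point $\mathbf 1/(nd)$ is the average of the coordinate vectors, so it lies in $X$. At every profile,
\[
0\ \le\ \frac{x'}{1+nd\eta}\ \le\ \frac{1}{1+nd\eta}\,\bar x+\frac{nd\eta}{1+nd\eta}\cdot\frac{\mathbf 1}{nd}\ \in\ X.
\]
Downward closure shows that $M'$ is feasible.

Passing from $(\bar x,\bar p)$ to $(x',p')$ reduces welfare and revenue by at most $2nd\eta$ at each profile. Both quantities are at most $nd$ for $(\bar x,\bar p)$, so the scaling costs at most a further $n^2d^2\eta$. With Lemma~\ref{lem:resample}, the total loss is at most
\[
3n^2d^2\eta+4n^2dr\le4n^2d^2\eta=\frac{16n^2d^{5/2}}{\sqrt J}\le\varepsilon.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:cont}
Let $D$ and $D'$ be product distributions on $V^n$.
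\begin{enumerate}
\item A $\delta(\varepsilon)$-IC and IR mechanism on a type space of full $D$-measure has revenue at most $\OPT(D)+\varepsilon$.
\item If $\dist(D,D')\le\delta(\varepsilon)$, then $|\OPT(D)-\OPT(D')|\le\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, use Theorem~\ref{thm:transform} with $D'=D$. For the second, apply it to mechanisms approaching $\OPT(D)$, and then exchange $D$ and $D'$.
\end{proof}

In particular, rounding types to a sufficiently fine grid changes the optimal dominant-strategy revenue by at most $\varepsilon$, and the same grid works for all product distributions on $V^n$.

\subsection{The Learning Algorithm}\label{sec:learn}

The learner receives $N$ independent profiles from $D$ and proceeds as follows.
\begin{enumerate}
\item Let $\widehat\Theta_i$ be the set of Agent $i$'s sampled types, and let $\widehat D_i$ be their empirical distribution. Form the products $\widehat{\bTheta}$ and $\widehat D$.
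\item Find an efficient, IC, and IR mechanism $\widehat M$ on $\widehat{\bTheta}$ that maximizes $\Rev(\widehat M,\widehat D)$. This is a finite-dimensional convex program with a compact feasible set, which contains VCG.
\item Apply Theorem~\ref{thm:transform} to $\widehat M$ and $\widehat D$ with accuracy $\varepsilon/2$, and output the result $M'$.
\end{enumerate}

\begin{theorem}\label{thm:learn}
In the model of Section~\ref{sec:model}, for every $\varepsilon\in(0,1)$ there is $N=\exp\exp O(n^4d^5/\varepsilon^2)$ such that the following holds for every product distribution $D$ on $V^n$. The learned mechanism $M'$ is always IC and IR on $V^n$. With probability at least $1-\varepsilon$ over the samples,
\[
\Wel(M',D)\ge W(D)-\varepsilon\qquad\text{and}\qquad\Rev(M',D)\ge\OPT^{\eff}(D)-\varepsilon.
\]
If efficiency is omitted from Step 2, then $M'$ is still always IC and IR on $V^n$, and $\Rev(M',D)\ge\OPT(D)-\varepsilon$ with probability at least $1-\varepsilon$.
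\end{theorem}

\begin{proof}
IC and IR follow from Theorem~\ref{thm:transform}. Let $\delta=\delta(\varepsilon/2)$, $L=\lceil8nd/(\varepsilon\delta)\rceil$, and $N=L^{d+2}$. This $N$ has the stated size.

Partition $V$ into $L^d$ cubes of side $1/L$. By Cauchy--Schwarz, the expected total variation distance between the cube probabilities under $D_i$ and under $\widehat D_i$ is at most $\frac12\sqrt{L^d/N}=1/(2L)$. Moving mass within a cube costs at most $d/L$ per unit, and moving it between cubes costs at most $d$. So the expected Wasserstein distance is at most $2d/L\le\varepsilon\delta/(4n)$. By Markov's inequality and a union bound, $\dist(D,\widehat D)\le\delta$ except with probability $\varepsilon/4$.

Fix an efficient, IC, and IR mechanism $M^*$ on a type space $\bTheta$ of full measure with $\Rev(M^*,D)\ge\OPT^{\eff}(D)-\varepsilon/4$. Almost surely $\widehat{\bTheta}\subseteq\bTheta$, so the restriction of $M^*$ is feasible in Step 2. Hence
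\[
\Rev(\widehat M,\widehat D)\ge\Rev(M^*,\widehat D),\qquad \Wel(\widehat M,\widehat D)=W(\widehat D).
\]

Let $g$ be any fixed measurable function of the profile with values in $[0,nd]$. Its mean under $\widehat D$ is an average over $N^n$ tuples of sample indices. Partition these tuples into the diagonals $\{(j,j+s_2,\dots,j+s_n):j\in\mathbb Z_N\}$. Each diagonal gives $N$ independent profiles with law $D$. Thus $\E_{\widehat D}\,g$ has expectation $\E_D\,g$ and variance at most $n^2d^2/N$. By Chebyshev's inequality, it deviates by more than $\varepsilon/4$ with probability at most $16n^2d^2/(N\varepsilon^2)\le\varepsilon/4$.

Apply this to the revenue of $M^*$ and to $w$. With probability at least $1-\varepsilon$, we then have $\dist(D,\widehat D)\le\delta$ together with
\[
\Rev(\widehat M,\widehat D)\ge\OPT^{\eff}(D)-\varepsilon/2,\qquad \Wel(\widehat M,\widehat D)\ge W(D)-\varepsilon/4.
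\]
Theorem~\ref{thm:transform} loses at most a further $\varepsilon/2$ in each. Without efficiency, use the same argument with $M^*$ chosen within $\varepsilon/4$ of $\OPT(D)$.
\end{proof}

\emph{Remark.} To compete with the mechanism of Theorem~\ref{thm:pbs}, Step 2 can simply run that mechanism on $\widehat{\bTheta}$. Removing types removes edges, so its payments on sampled profiles are at least those for the true type space. The rest of the proof is unchanged.

\section{The Sample Cost of Exact Truthfulness}\label{sec:cost}

This section concerns $d$ excludable outcomes. The benchmark is the mechanism of Theorem~\ref{thm:pbs} for the true type space.

\subsection{An Exponential Lower Bound}\label{sec:lower}

Return to the types of Section~\ref{sec:example}, again in units of $1/8$. Under $D^\circ$, let each agent independently be $L_i$, $H_i$, or ordinary, with probability $1/3$ each. An ordinary agent's set of slots is uniform over all subsets.

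\begin{lemma}\label{lem:gap}
Every mechanism $M$ that is IC and IR on $V^2$ satisfies
\[
\Rev(M,D^\circ)+23\,\Wel(M,D^\circ)-24\,W(D^\circ)\le-\tfrac{12}9.
\]
\end{lemma}

\begin{proof}
Write $u_i$ for truthful utility. Let $b_1(T)=1-x_1(B)$ at the profile $(L_1,O_T)$, and let $b_2(S)=1-x_2(A)$ at $(O_S,L_2)$. Put $b=\E\,b_1(T)+\E\,b_2(S)$ for uniform $S$ and $T$.

At $(L_1,O_T)$, outcome $B$ with both agents included has welfare $9$. Every other choice has welfare at most $8$. So the welfare loss at this profile is at least $b_1(T)$. By symmetry,
\begin{equation}\label{eq:loss}
W(D^\circ)-\Wel(M,D^\circ)\ge b/9.
\end{equation}
At the same profile, IR gives $p_1\le2x_1(B)+7(1-x_1(B))$. An ordinary type that reports $L_1$ therefore gets utility at least $12x_1(B)-7=5-12b_1(T)$. The same holds for Agent 2. By IC, for all $S$ and $T$,
\begin{equation}\label{eq:rent}
u_1(O_S,O_T)+u_2(O_S,O_T)\ge10-12b_1(T)-12b_2(S).
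\end{equation}

Now let $T$ be the complement of $S$, and let $x$ be the allocation at $(O_S,O_T)$. Since $H_1$ can report $O_S$ and $H_2$ can report $O_T$,
\begin{align*}
u_1(H_1,O_T)&\ge u_1(O_S,O_T)-8\sum_{\alpha\in S\cup\{B\}}x_1(\alpha),\\
u_2(O_S,H_2)&\ge u_2(O_S,O_T)-8\sum_{\alpha\in T\cup\{A\}}x_2(\alpha).
\end{align*}
The two sums run over disjoint sets of outcomes, so they total at most $1$. With \eqref{eq:rent}, this gives
\begin{equation}\label{eq:high}
u_1(H_1,O_T)+u_2(O_S,H_2)\ge2-12b_1(T)-12b_2(S).
\end{equation}
Each term in \eqref{eq:high} depends on only one of $S$ and $T$, and the complement of a uniform set is uniform. Average \eqref{eq:rent} over independent pairs and \eqref{eq:high} over complementary pairs. All remaining utilities are nonnegative, so the expected total utility satisfies
\[
\Wel(M,D^\circ)-\Rev(M,D^\circ)\ge(12-24b)/9.
\]
Substituting \eqref{eq:loss} proves the lemma.
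\end{proof}

\begin{theorem}\label{thm:lower}
Consider two agents and $d$ excludable outcomes, with $d$ sufficiently large, and let $\varepsilon=1/3000$. Suppose a learner uses $N$ samples and always outputs a mechanism that is IC and IR on $V^2$. Suppose that for every finitely supported product distribution $D$, with probability at least $1-\varepsilon$, its output loses at most $\varepsilon$ in both welfare and revenue against the mechanism of Theorem~\ref{thm:pbs} on the support of $D$. Then $N>1.1^d$.
\end{theorem}

\begin{proof}
Let $m=d-3$ and $K=\lceil1.15^m\rceil$. Independently for each agent, draw a list of $K$ independent uniform sets of slots. Define $D$ like $D^\circ$, except that an ordinary agent takes the set at a uniform position in her list. With probability at least $1-K^2(3/4)^m=1-o(1)$, every set in the first list meets every set in the second. In that case, the prices of Section~\ref{sec:example} show that the benchmark has revenue at least $W(D)-10/9$.

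Run the learner on samples from $D$, and draw one further profile $\bv$ from $D$. For the output $(x,p)$, let
\[
Y=\sum_ip_i(\bv)+23\sum_iv_i\cdot x_i(\bv)-24w(\bv).
\]
By IR and $w\le16$, we have $-384\le Y\le0$. The permitted loss is $8\varepsilon$ in our units. The learner's guarantee therefore gives
\[
\E Y\ge-\tfrac{10}9-24\cdot8\varepsilon-384\big(\varepsilon+o(1)\big)=-\tfrac{10}9-576\varepsilon-o(1).
\]

Generate each type by drawing its category and, independently, a list position, which is ignored for special types. With probability at least $1-2N/K$, neither position drawn for $\bv$ was drawn in the corresponding agent's samples. Conditional on this event, and averaging over the lists, $\bv$ has law $D^\circ$ and is independent of the learner's output. By Lemma~\ref{lem:gap} and $Y\le0$,
\[
\E Y\le-\tfrac{12}9\,(1-2N/K).
\]
If $N\le1.1^d$, then $N/K=o(1)$. The two bounds are then incompatible for large $d$, because $576\varepsilon<2/9$.
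\end{proof}

\subsection{A Linear Upper Bound When Truthfulness May Rarely Fail}

Let $Z_i$ be the set of Agent $i$'s $N$ sampled types. Given reports $\bv$, choose $\alpha=\alpha^{\eff}(\bv)$. Agent $i$'s menu consists of exclusion at price $0$ and of each outcome $\beta$ with $h_{Z_i}(\beta)<\infty$ at price $h_{Z_i}(\beta)-c(\beta)$. Here $h_{Z_i}$ and $c$ are computed for the reported $\bv_{-i}$. If $\alpha$ is on this menu and is a best entry for $v_i$, serve her at its price. Otherwise exclude her and charge nothing.

\begin{theorem}\label{thm:linear}
Consider $d$ excludable outcomes and a product distribution $D$ with $D(\bTheta)=1$. The mechanism above is always feasible and IR. With probability at least $1-nd/(N+1)$ over the samples and a fresh profile, all of the following hold: the allocation is efficient, no agent can gain by any unilateral misreport, and every agent pays at least her payment in Theorem~\ref{thm:pbs} for $\bTheta$.
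\end{theorem}

\begin{proof}
Feasibility and IR are immediate. Every report gives an agent an entry of her menu, so a served agent cannot gain by lying. Almost surely $Z_i\subseteq\Theta_i$, and then $h_{Z_i}\ge h_{\Theta_i}$. It remains to bound the probability that Agent $i$ is excluded. We use the leave-one-out argument familiar from sampled convex programs~\cite{CC}.

Condition on $\bv_{-i}$. Agent $i$'s samples and her fresh type are $N+1$ independent draws from $D_i$. Build the multigraph from all of them and take a shortest-path tree from $s$. It has at most $d$ edges, each contributed by one draw. Deleting any other draw leaves all distances unchanged. By exchangeability, deleting the fresh type changes the distances with probability at most $d/(N+1)$.

If the distances do not change, the edges contributed by $v_i$ give
\[
h_{Z_i}(\alpha)\le w(\bv),\qquad h_{Z_i}(\alpha)\le h_{Z_i}(\beta)+w(\bv)-v_i(\beta)-c(\beta)\quad\text{for all }\beta.
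\]
These inequalities say that $\alpha$ is a best entry for $v_i$, so she is served. A union bound over the agents completes the proof.
\end{proof}

For two agents, Markov's inequality shows that $O(d)$ samples give this mechanism the welfare and revenue guarantees required in Theorem~\ref{thm:lower}. The exponential lower bound is therefore due to the requirement of truthfulness at every profile.

\section{Conclusions and Future Research}

For independent agents with bounded finite-dimensional types and a convex downward-closed feasible set, finitely many samples suffice to approach the optimal efficient mechanism with exact dominant strategies. The number does not depend on the geometry of the type spaces. The same holds for unconstrained revenue. For the efficient benchmark, exact truthfulness requires exponentially more samples than truthfulness with high probability.

The main question left open is the rate. Our construction needs doubly exponentially small scales because each correction must be small compared with the curvature of the earlier ones. We do not know whether singly exponentially many samples suffice, or whether the dependence on $1/\varepsilon$ can be polynomial for fixed $n$ and $d$. Our proof also uses lotteries, the ability to withhold allocations, and independence. The model of~\cite{PBS} permits nonexcludable outcomes and type spaces that link different agents. Identifying which of those settings can be learned with exact incentives remains open.

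\begin{thebibliography}{99}

\bibitem{BBHM} M.-F. Balcan, A. Blum, J. Hartline, and Y. Mansour. Mechanism design via machine learning. In \emph{FOCS}, 2005.

\bibitem{BPS23} M.-F. Balcan, S. Prasad, and T. Sandholm. Bicriteria multidimensional mechanism design with side information. In \emph{NeurIPS}, 2023.

\bibitem{BPS25} M.-F. Balcan, S. Prasad, and T. Sandholm. Increasing revenue in efficient combinatorial auctions by learning to generate artificial competition. In \emph{AAAI}, 2025.

\bibitem{BSV} M.-F. Balcan, T. Sandholm, and E. Vitercik. Generalization guarantees for multi-item profit maximization: Pricing, auctions, and randomized mechanisms. \emph{Operations Research}, 73(2), 2025.

\bibitem{BH} X. Bei and Z. Huang. Bayesian incentive compatibility via fractional assignments. In \emph{SODA}, 2011.

\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1), 1956.

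\bibitem{BCD} J. Brustle, Y. Cai, and C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. In \emph{EC}, 2020.

\bibitem{CD} Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. In \emph{FOCS}, 2017.

\bibitem{COVZ} Y. Cai, A. Oikonomou, G. Velegkas, and M. Zhao. An efficient $\varepsilon$-BIC to BIC transformation and its application to black-box reduction in revenue maximization. In \emph{SODA}, 2021.

\bibitem{CC} G. Calafiore and M. Campi. Uncertain convex programs: Randomized solutions and confidence levels. \emph{Mathematical Programming}, 102, 2005.

\bibitem{DW} C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. In \emph{EC}, 2012.

\bibitem{DFK} S. Dobzinski, H. Fu, and R. Kleinberg. Optimal auctions with correlated bidders are easy. In \emph{STOC}, 2011.

\bibitem{DHN} S. Dughmi, L. Han, and N. Nisan. Sampling and representation complexity of revenue maximization. In \emph{WINE}, 2014.

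\bibitem{DFNPR} P. D\"utting, Z. Feng, H. Narasimhan, D. Parkes, and S. S. Ravindranath. Optimal auctions through deep learning. In \emph{ICML}, 2019.

\bibitem{GW} Y. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. \emph{Journal of the ACM}, 68(3), 2021.

\bibitem{HKM} J. Hartline, R. Kleinberg, and A. Malekian. Bayesian incentive compatibility via matchings. In \emph{SODA}, 2011.

\bibitem{HL} J. Hartline and B. Lucier. Bayesian algorithmic mechanism design. In \emph{STOC}, 2010.

\bibitem{Hol} B. Holmstr\"om. Groves' scheme on restricted domains. \emph{Econometrica}, 47(5), 1979.

\bibitem{HK} Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In \emph{FOCS}, 2012.

\bibitem{KOM} H. Kinoshita, T. Osogami, and K. Miyaguchi. Socially efficient mechanism on the minimum budget. arXiv:2407.18515, 2024.

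\bibitem{KM} N. Kos and M. Messner. Extremal incentive compatible transfers. \emph{Journal of Economic Theory}, 148(1), 2013.

\bibitem{KP} V. Krishna and M. Perry. Efficient mechanism design. SSRN 64934, 1998.

\bibitem{MP} K. Madar\'asz and A. Prat. Sellers with misspecified models. \emph{Review of Economic Studies}, 84(2), 2017.

\bibitem{MR} J. Morgenstern and T. Roughgarden. Learning simple auctions. In \emph{COLT}, 2016.

\bibitem{NST} K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In \emph{ITCS}, 2012.

\bibitem{PBS} S. Prasad, M.-F. Balcan, and T. Sandholm. Revenue-optimal efficient mechanism design with general type spaces. arXiv preprint, May 2025.

\bibitem{WJP} T. Wang, Y. Jiang, and D. Parkes. GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. In \emph{EC}, 2024.

\end{thebibliography}

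\end{document}
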